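# Honest Physical-Support Inference in Growing Dimension: A Cubic–Quartic Transition in Minimax Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary learned from unlabeled sparse mixtures limits how precisely the active components of a new signal can be located. For a block of $q$ atoms colliding at scale $s$, Peng (2026a) showed that the best honest resolution from $N$ training mixtures has order $s\wedge(\sqrt N s^2)^{-1}$. That theorem and its successors hold $q$ fixed and keep the activation probability $p$ away from zero.

We determine the resolution with constants independent of $q$ and $p$, down to a constant expected number of active atoms per mixture. Once the test sample resolves the support, the minimax diameter has order
$$
s\wedge\frac{q}{s^2\sqrt{Np\,(1+pqs^2)}}.
$$
The sixth-order information law therefore holds only while $pqs^2\lesssim1$. Beyond that point an eighth-order law replaces it. Resolving the support takes order $s^{-2}\log q$ test replicates at unit noise.

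Whenever the atoms can be resolved, one confidence correspondence attains this rate at the nominal confidence level without being told the block, its location, its scale, or $p$. Its coverage holds for every dictionary of the given size.

## 1. Introduction

The support of a sparse signal is a physical statement only if the atoms it refers to are known. When the atoms are learned and nearly parallel, the training sample may leave their directions more uncertain than their mutual distances. A confidence statement must then account for the dictionary as well as the test noise.

Peng (2026a) formalized this problem for $q$ coherent atoms and one separated anchor in $\mathbb R^q$. With $N$ training mixtures and $T$ test replicates, that paper found three information gates. The last, $Ns^6$, controls the orientation of the coherent block. Its constants depend on $q$ and on the range of $p$ in an unspecified way, and the block and its scale are supplied. Growing dimension and unknown scale are both listed there as untreated.

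These restrictions exclude the usual regime of sparse coding, in which there are many atoms and each is rarely active. We show that in this regime the three budgets are
$$
I_G=\frac{T}{\sigma^2},\qquad
I_S=\frac{Ts^2}{\sigma^2\log q},\qquad
I_D=\frac Nq\Big(\frac{ps^6}{q}+p^2s^8\Big),
\tag{1}
$$
where $\sigma$ is the test noise level. The second term of $I_D$ is a negligible remainder when $q$ is fixed and $s\to0$. It is the leading term when $pqs^2\gg1$.

**Contributions.**

- **C1.** We bound the orientation information of one training mixture by $C(ps^6/q+p^2s^8)$ and prove a matching inverse bound for cumulants. Both constants are dimension-free.
- **C2.** We construct a correspondence that is honest over all dictionaries with $q+1$ atoms. Once the gates are open, it adapts to the unknown block, axis, anchor, scale, and activation probability.
- **C3.** We prove upper and lower minimax bounds for all three gates, uniformly in $(N,T,\sigma,s,q,p)$. Fixing $q$ and $p$ recovers the minimax theorem of Peng (2026a).

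Section 2 explains the two regimes, and Section 3 reviews earlier work. Sections 4–6 give the model, the procedure, and the theorems. Section 7 outlines the arguments, and the appendices contain the proofs.

## 2. A crowded-block thought experiment

This section is motivation only. Consider atoms $d_j\approx u+sRv_j$, where the $v_j$ form a regular simplex orthogonal to $u$ and $R$ is an unknown rotation. The covariance of a training mixture does not depend on $R$. Two parts of its fourth cumulant do.

| Part of the cumulant | Signal | Noise per observation | Squared ratio |
|---|---|---|---|
| One axial and three transverse arguments | $ps^3$ | $\sqrt{pq}$ | $ps^6/q$ |
| Four transverse arguments | $ps^4$ | $1$ | $p^2s^8$ |

The cubic signal is larger, but it must be read through the axial coordinate, where all the active atoms add up. The quartic signal avoids this interference and dominates when $pqs^2>1$. Locating one ray requires about $q$ angles, which accounts for the factor $N/q$ in (1).

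The quartic signal cannot distinguish $u+z$ from its reflection $u-z$. For the active atoms, the test sample will settle this ambiguity.

## 3. Related work and problem boundary

### 3.1 Fixed blocks versus growing blocks

The experiment, the target, the profiling over compatible dictionaries, and the use of a rotation that fixes the test mean are due to Peng (2026a). Peng (2026b) obtains the same fixed-dimensional rate and adds a computational method for finite candidate banks.

Peng (2026c) treats any fixed number $m$ of atoms with separation $\Delta$ in fixed dimension, allowing unequal gains and unknown noise covariance. The worst-case rate there is $\min\{N^{-1/(2m)},N^{-1/2}\Delta^{-(m-1)}\}$. It is attained adaptively through an inverse bound that constrains only the true dictionary, and our adaptation also rests on a one-sided bound. On the blocks studied here, the separation-dependent term in that rate is $N^{-1/2}s^{-q}$, with a constant depending on $q$.

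Xiao et al. (2026) let the number of sources grow, but for equally spaced directions in the plane and without additive noise.

### 3.2 Whitened ICA versus a block below the noise level

Auddy and Yuan (2023) obtain the minimax rate $\sqrt{q/N}$ for noiseless independent component analysis, using robust directional moments and orthogonal tensor decomposition. Jung, Eldar and Görtz (2016) give minimax lower bounds for dictionary learning in Frobenius loss. In our block, one singular value has order $\sqrt q$ and all others have order $s$, below the noise. This imbalance produces the transition in (1).

### 3.3 Established tools versus the new estimates

We use the following tools from earlier work.

- Median-of-means bounds through VC dimension (Depersin, 2020) and the cumulant formula of Good (1975). See Tang, Han and Zhang (2026) for optimal cumulant estimation in operator norm.
- Perturbation of orthogonal tensors (Anandkumar et al., 2014) and farthest-point clustering (Gonzalez, 1985).
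- Moment expansions of Gaussian mixtures (Wu and Yang, 2020; Bandeira et al., 2023).
- Log-Sobolev bounds on mutual information (Aras et al., 2019) and the continuum Fano method (Duchi and Wainwright, 2013).

The new ingredients are the two dimension-free estimates in Theorem 1. To our knowledge, the resulting rate and its transition have not appeared before.

## 4. Problem formulation and physical target

### 4.1 Training and test samples

Fix an integer $r\ge2$ and constants
$$
\kappa\ge2,\qquad 0<\nu_-\le\nu_+,\qquad 0<\beta_-\le\beta_+,\qquad 0<p_-\le p_+<1.
$$
Fix $\alpha_D,\alpha_T\in(0,1)$ with $\alpha=1-(1-\alpha_D)(1-\alpha_T)<1/2$. **All constants $c,C,s_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these quantities.** Unmarked norms are Euclidean or operator norms.

Let $q\ge\max(4,r+1)$ and $n=q+1$. A dictionary $D=(d_1,\dots,d_n)$ has unit columns in $\mathbb R^q$. The training sample consists of $N$ independent copies of
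$$
Y=\sum_{j=1}^n\zeta_jd_j+\mathcal N(0,\nu I_q).
$$
Each $\zeta_j$ is a Bernoulli$(p)$ variable times a standard normal variable, and all these variables and the noise are independent. Independently, we observe the mean $\bar Z$ of $T$ draws from
$$
\mathcal N(\mu,\sigma^2I_q),\qquad \mu=\sum_{j\in S}\beta_jd_j .
$$
Our procedures remain valid if $\sigma$ is only an upper bound on the test noise level.

The class $\mathfrak P_{\rm all}$ allows any dictionary, any $p\in[0,p_+]$, and any $\nu\in[\nu_-,\nu_+]$. Its signals satisfy $1\le|S|\le r$, $\beta_j\in[\beta_-,\beta_+]$, and $d_i^\top d_j\ge0$ for $i,j\in S$. The last condition prevents active atoms from cancelling.

### 4.2 The estimand

The target is the set of active rays, $\vartheta=\{[d_j]:j\in S\}$. Rays are compared by $d_{\rm pr}([v],[w])=\{1-(v^\top w)^2\}^{1/2}$, and targets by the induced Hausdorff distance $d_H$. Diameters refer to $d_H$.

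Peng (2026a) also attaches a binary mark to the target. In that model the mark is determined by the number of rays and does not enter the loss, so we omit it.

### 4.3 A collision shell in any dimension

Call $D$ an *$s$-shell dictionary* if, after reordering, $D=(B,a)$ with $B=(d_1,\dots,d_q)$ and
$$
s/\kappa\le\sigma_q(B)\le\sigma_2(B)\le\kappa s,\qquad
u^\top d_j>0\ \ (j\le q),\qquad
|u^\top a|\wedge\|P_Ua\|\ge1/\kappa .
\tag{2}
$$
Here $\sigma_i(B)$ is the $i$th largest singular value, $u$ is a leading left singular vector, and $P_U$ projects onto $U=u^\perp$. The columns of $B$ are the *children*, and $a=d_n$ is the *anchor*.

Put $u_0=\mathbf 1/\sqrt q$ and $a_0=(u_0+e_\star)/\sqrt2$, where $e_\star\perp u_0$ is a unit vector. The *supplied-shell class* $\mathfrak P(p,s)\subset\mathfrak P_{\rm all}$ is defined by three conditions:

- the activation probability lies in $[p,p_+]$;
- $D$ is an $s$-shell dictionary with $\|u-u_0\|\le\kappa s$ and $\|a-a_0\|\le\kappa s$;
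- either $S$ consists of $r$ children, or $S=\{n\}$.

Define
$$
\mathcal R=\inf_{\widehat C}\ \sup_{\mathfrak P(p,s)}\mathbb E\operatorname{diam}\widehat C ,
$$
where $\widehat C$ ranges over Borel, nonempty, compact-valued correspondences with coverage at least $1-\alpha$ on $\mathfrak P(p,s)$.

The lower bounds use only the *balanced core*. With $v_j=\sqrt{q/(q-1)}\,(e_j-\mathbf 1/q)$, its dictionaries are
$$
D_R:\qquad d_j=\sqrt{1-s^2}\,u_0+sRv_j,\qquad a=a_0,\qquad R\in O(q),\quad Ru_0=u_0 .
\tag{3}
$$

For fixed $q$ and suitable constants, $\mathfrak P(p,s)$ contains the Bernoulli–Gaussian class of Peng (2026a). Indeed, the children there lie within $O(s)$ of a supplied axis, and that paper's separation lemma gives $\sigma_q(B)\ge cs$. Its hard core is (3), up to a constant factor in $s$.

## 5. A confidence construction without a supplied block

### 5.1 Directional cumulants

Let $K_k(x)$ be the $k$th cumulant of $x^\top Y$. Since $\log\mathbb Ee^{t\zeta_j}=\log(1-p+pe^{t^2/2})$,
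$$
K_{2k}(x)=\mathbf 1_{\{k=1\}}\,\nu\|x\|^2+(2k-1)!!\;b_k(p)\sum_{j=1}^n(d_j^\top x)^{2k}.
\tag{4}
$$
Here the $b_k$ are the Bernoulli cumulants. With $\bar p=p(1-p)$,
$$
b_1=p,\qquad b_2=\bar p,\qquad b_3=\bar p(1-2p),\qquad b_4=\bar p(1-6\bar p).
$$
Primes will denote the same quantities for a candidate parameter.

### 5.2 The training region

Let $M$ be the least odd integer exceeding $C_1q$, and let $m=\lfloor N/(8M)\rfloor$. Form $M$ blocks, each containing $m$ groups of eight observations. For a group $(Y_1,\dots,Y_8)$ and $k\in\{2,4,6,8\}$, put
$$
\psi_k(x)=\frac1k\operatorname{Re}\Big(\sum_{l=1}^ke^{2\pi\mathrm il/k}\,x^\top Y_l\Big)^k .
$$
Let $\widehat K_k(x)$ be the median of the $M$ block averages of $\psi_k(x)$. With $\tau_N=C_2/\sqrt m$, define
$$
\widehat{\mathcal K}=\Big\{(p',\nu',D'):\ |\widehat K_k(x)-K_k'(x)|\le\tau_NK_2'(x)^{k/2}\ \text{ for all }x\in\mathbb R^q,\ k=2,4,6,8\Big\}.
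$$
Candidates range over the training parameters of $\mathfrak P_{\rm all}$. If $m=0$, all are retained. Lemma B.1 fixes $C_1$ and $C_2$.

### 5.3 A test profile on learned subspaces

A Euclidean confidence ball for $\mu$ has squared radius of order $\sigma^2q/T$, which is too large for (1). We test only on a small family of subspaces chosen from the training data.

Let $\mathcal A$ be the compact set of all $\pm d_j'$ occurring in $\widehat{\mathcal K}$. Select $4n$ points of $\mathcal A$ successively, each as far as possible from those already selected. Use lexicographic order for the first point and for ties. Let $\mathcal H$ consist of the spans of at most $2r$ selected points, and put
$$
\tau_T^2=\frac{\sigma^2}{T}\,\chi^2_{2r,\;1-\alpha_T(4n)^{-2r}}\le C\,\frac{\sigma^2\log q}{T}.
$$
The output $\widehat{\mathfrak C}$ is the set of targets of all parameters in $\mathfrak P_{\rm all}$ such that
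$$
(p',\nu',D')\in\widehat{\mathcal K},\qquad
\max_{H\in\mathcal H}\|P_H(\bar Z-\mu')\|\le\tau_T .
\tag{5}
$$
If there are none, the output is a fixed singleton.

The feasible set in (5) is compact, and every operation above is semialgebraic in the data and the parameter. By the Tarski–Seidenberg theorem, the event that $\widehat{\mathfrak C}$ meets a given open ball of targets is Borel. Thus $\widehat{\mathfrak C}$ is a Borel compact-valued correspondence.

## 6. Main results

Throughout, $s\le s_0$ for a sufficiently small constant $s_0$. This constant does not depend on $q$, so both regimes of (1) are covered.

### 6.1 Dimension-free training geometry

**Theorem 1 (Information and inversion).** *Let $p\in[p_-/q,p_+]$ and $\nu\in[\nu_-,\nu_+]$.*

*(i) Let $\Omega^\top=-\Omega$ and $\Omega u_0=0$. The Fisher information of one training observation along $h\mapsto D_{R\exp(h\Omega)}$ is at most*
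$$
C\Big(\frac{ps^6}{q}+p^2s^8\Big)\|\Omega\|_F^2 .
$$

*(ii) Let $D$ be an $s$-shell dictionary, and let $(p',\nu',D')$ be any training parameter of $\mathfrak P_{\rm all}$. Suppose that*
$$
|K_k'(x)-K_k(x)|\le p\epsilon\,K_2(x)^{k/2}\qquad(x\in\mathbb R^q,\ k=2,4,6,8)
\tag{6}
$$
*and that $\eta:=\epsilon s^{-3}\min(\sqrt{pq},s^{-1})\le c$. Then, after reordering the columns of $D'$,*
$$
\min_\pm\|P_U(d_j'\pm d_j)\|\le Cs\eta\qquad(j\le n).
$$
*If $pqs^2\le1$, then also $\min_\pm\|d_j'\pm d_j\|\le Cs\eta$ for $j\le q$.*

**What this gives.** Part (i) shows that the full likelihood carries no more orientation information, in order, than the two cumulant parts of Section 2. Part (ii) turns cumulant accuracy into accuracy for every atom, against an arbitrary competing dictionary.

### 6.2 One correspondence for every shell

**Theorem 2 (Honesty and adaptation).** *For every parameter in $\mathfrak P_{\rm all}$, the event $\mathcal E$ that the truth satisfies (5) obeys*
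$$
\mathbb P_{\rm train}\big[\mathbb P_{\rm test}(\mathcal E\mid Y_1,\dots,Y_N)\ge1-\alpha_T\big]\ge1-\alpha_D .
$$
*In particular, $\vartheta\in\widehat{\mathfrak C}$ with probability at least $1-\alpha$.*

*Suppose also that $D$ is an $s$-shell dictionary, that $p\ge p_-/q$, and that $S$ is a set of children or $S=\{n\}$. If $I_S\ge C$ and $I_D\ge C$, then on $\mathcal E$,*
$$
\operatorname{diam}\widehat{\mathfrak C}\le CsI_D^{-1/2}.
$$

**What this gives.** Coverage needs no assumption on the dictionary. The diameter bound holds although the procedure uses none of $s$, $p$, $u$, $a$, or the block membership.

### 6.3 The three gates in growing dimension

**Theorem 3 (Minimax resolution).** *Let $q\ge\max(4,r+1)$, $p\in[p_-/q,p_+]$, $N,T\ge1$, and $\sigma>0$. Put*
$$
\rho=s\min(1,I_D^{-1/2})=s\wedge\frac{q}{s^2\sqrt{Np(1+pqs^2)}} .
$$
*Then*
$$
c\big[\mathbf 1\{I_G\le c\}+s\mathbf 1\{I_S\le c\}+\rho\big]
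\le\mathcal R\le
C\big[\mathbf 1\{I_G\le C\}+s\mathbf 1\{I_S\le C\}+\rho\big].
$$
*Since $I_G\ge I_S$, it follows that $\mathcal R\asymp\rho$ whenever $I_S>C$.*

Solving $\rho\asymp\varepsilon s$ for $N$ gives the training cost.

**Corollary 4 (Cubic–quartic transition).** *Let $I_S>C$ and let $\varepsilon>0$ be below a sufficiently small constant. The least $N$ for which $\mathcal R\le\varepsilon s$ has order*
$$
\frac{q^2}{\varepsilon^2ps^6}\quad\text{if }pqs^2\le1,
\qquad\qquad
\frac{q}{\varepsilon^2p^2s^8}\quad\text{if }pqs^2\ge1 .
$$

**What this gives.** With a constant expected number of active atoms per mixture, resolving the children takes order $q^3/s^6$ mixtures. With constant $p$ and $q\ge s^{-2}$, it takes order $q/s^8$. Further test replicates reduce neither requirement.

## 7. Why the two exponents arise

### 7.1 Why three atoms determine the information

The training law has exponentially many components, so componentwise bounds lose the dependence on $q$. Exchangeability avoids this. In an augmented experiment, the Fisher form is a multiple of $\|\Omega\|_F^2$, so it suffices to rotate three atoms. The remaining atoms act as axial noise of variance about $pq$. This noise divides the contribution of the cubic Hermite term by $pq$.

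### 7.2 Why the anchor does not hide the block

The anchor lies in the span of the children, and its transverse fourth cumulant exceeds theirs by a factor $s^{-4}$. We identify it, together with $p$, from the sixth and eighth cumulants. A relative error $\Delta$ in the children affects these by only $s^6\Delta$. Subtracting the anchor then yields the self-improving bound $\Delta\le C(\eta+s^2\Delta)$.

### 7.3 Why two-point bounds do not suffice

Two hypotheses cannot capture the number of unknown angles. We place a Gaussian prior on a $(q-3)$-dimensional family of rotations, all with the same test law. This supplies the factor $1/q$ in $I_D$.

## 8. Discussion

The exponent of a collision depends on how crowded the mixtures are. The deciding quantity $pqs^2$ is, up to constants, the expected transverse energy that the block contributes to one mixture.

**Scope.** The test sparsity $r$ is fixed, the noise is isotropic, and the diameter bounds concern one block satisfying (2). The gates are located up to constant factors. The adaptive bound holds on the coverage event and requires $I_S,I_D\ge C$. The expected-diameter bound uses the supplied shell, as in Peng (2026a).

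**Computation.** The construction is an exact feasibility problem, and we claim no polynomial-time algorithm.

**Outlook.** Several blocks, growing $r$, and the regime $pq\to0$ remain to be treated. The low-degree bounds of Auddy and Yuan (2023) suggest that efficient procedures may need more samples than Corollary 4 requires.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 1(i)

**An augmented experiment.** Put $t=s\sqrt{q/((q-1)\nu)}\le1$ and $V_0=\nu/(1-s^2)$. With independent noises, define
$$
X=t(\zeta_1,\dots,\zeta_q)^\top+\mathcal N(0,I_q),\qquad
W=\sum_{j\le q}\zeta_j+\mathcal N(0,V_0).
$$
Under $D_R$, the observation $Y$ has the law of
$$
\sqrt{1-s^2}\,Wu_0+\sqrt\nu\,(I-u_0u_0^\top)RX+\zeta_na_0 .
$$
It is therefore obtained from $(RX,W)$ by a Markov kernel that does not depend on $R$. Let $F(x,w)$ be the density of $(X,W)$, and let $\mathcal L_\Omega=(\Omega x)^\top\nabla_x$. By data processing, it suffices to bound
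$$
\mathcal J(\Omega)=\int(\mathcal L_\Omega F)^2/F .
$$

**Reduction to three atoms.** The scores $\Gamma_{ij}=(x_j\partial_i-x_i\partial_j)\log F$ form an antisymmetric, jointly exchangeable array, and $\mathcal L_\Omega\log F=\sum_{i<j}\Omega_{ij}\Gamma_{ij}$. Swapping the indices 1 and 2 gives $\mathbb E\Gamma_{12}\Gamma_{34}=0$. Hence
$$
\mathcal J(\Omega)=\tfrac12\|\Omega\|_F^2\,\mathbb E\Gamma_{12}^2+\big(\|\Omega\mathbf 1\|^2-\|\Omega\|_F^2\big)\,\mathbb E\Gamma_{12}\Gamma_{13}.
$$
When $\Omega\mathbf 1=0$, this is a fixed multiple of $\|\Omega\|_F^2$. We may thus take the skew matrix supported on the first three coordinates with $\Omega_{12}=\Omega_{23}=\Omega_{31}=1$.

**The case $q\ge50$.** In this step write $x\in\mathbb R^3$, $\zeta=(\zeta_1,\zeta_2,\zeta_3)$, and $\bar\zeta=\zeta_1+\zeta_2+\zeta_3$. Let $g$ be the density of $(X_4,\dots,X_q,W-\bar\zeta)$. Let $g^\ell$ be its translate by $\ell$ in the last coordinate, and put $\Lambda_\ell=g^\ell/g$. With $\phi$ the standard normal density,
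$$
F(x,y)=\mathbb E_\zeta\big[\phi(x-t\zeta)\,g^{\bar\zeta}(y)\big]\ge(1-p_+)^3\phi(x)g(y).
$$
Expanding in Hermite tensors gives
$$
\frac{F(x,y)}{\phi(x)g(y)}=\sum_{k\ge0}\frac{t^k}{k!}\langle\mathrm{He}_k(x),\Theta_k(y)\rangle,\qquad
\Theta_k=\mathbb E_\zeta\big[\zeta^{\otimes k}\Lambda_{\bar\zeta}\big].
$$

The operator $\mathcal L_\Omega$ annihilates $\phi$ and acts on $\Theta_k$ as an infinitesimal rotation, of norm at most $\sqrt3k$. Each $\Theta_k$ is invariant under coordinate permutations. So $\Theta_1$ is a multiple of $\mathbf 1$, and $\Theta_2$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. The terms with $k\le2$ are therefore annihilated. Hermite orthogonality gives
$$
\mathcal J(\Omega)\le C\sum_{k\ge3}\frac{k^2t^{2k}}{k!}\int\|\Theta_k\|_F^2\,g .
\tag{7}
$$

Lemma B.2 and $\bar\zeta^2\le3\|\zeta\|^2$ give
$$
\|\Lambda_{\bar\zeta}-1\|_{L^2(g)}\le C(pq)^{-1/2}e^{\|\zeta\|^2/4}.
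$$
Also $\mathbb P(\zeta\ne0)\le3p$ and $\|\zeta\|^k\le8^{k/2}\sqrt{k!}\,e^{\|\zeta\|^2/16}$. Hence
$$
\mathbb E\|\zeta\|^ke^{\|\zeta\|^2/4}\le pC^k\sqrt{k!}\qquad(k\ge1).
$$
Since $pq\ge p_-$, Minkowski's inequality yields $\int\|\Theta_k\|_F^2\,g\le p^2C^kk!$. For small $t$, this also justifies the termwise operations above.

Because $\mathbb E\zeta^{\otimes3}=0$, we may replace $\Lambda_{\bar\zeta}$ by $\Lambda_{\bar\zeta}-1$ in $\Theta_3$. This gives $\int\|\Theta_3\|_F^2\,g\le Cp/q$. For small $s_0$, (7) is therefore at most $C(pt^6/q+p^2t^8)$.

**The case $q<50$.** Now $p\ge c$, so the bound $Ct^6$ suffices. Let $F_{t'}$ be the density of $(X,W)$ with $t$ replaced by $t'\in[0,t]$ and $V_0$ unchanged.

At $t'=0$, its derivatives in $t'$ of orders $0,1,2$ equal $\phi(x)$ times symmetric polynomials in $x$ of degree at most two, with coefficients depending on $w$. These are functions of $\mathbf 1^\top x$, $\|x\|^2$, and $w$, so $\mathcal L_\Omega$ annihilates them. Thus
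$$
\mathcal L_\Omega F_t=\tfrac12\int_0^t(t-t')^2\,\partial_{t'}^3\mathcal L_\Omega F_{t'}\,dt' .
$$

Let $\Sigma$ be the covariance of the fully active component of $F_t$, so that $F_t\ge c\,\phi_\Sigma$. For small $s_0$, every component of $F_{t'}$ has covariance between $cI$ and $\frac32\Sigma$. The function $\partial_{t'}^3\mathcal L_\Omega F_{t'}$ is a sum of boundedly many such Gaussian densities, multiplied by polynomials of bounded degree and bounded coefficients. Its $L^2(1/F_t)$ norm is therefore bounded, and $\mathcal J(\Omega)\le Ct^6$. ∎

### A.2 Proof of Theorem 1(ii)

We use polarization repeatedly: for $k\le8$, a symmetric $k$-linear form has norm at most $C$ times its supremum on the diagonal. One consequence is the following.

> **(R)** Let $c\le\|v\|\le C$ and $k\le4$. If $|(y^\top v')^{2k}-(y^\top v)^{2k}|\le\delta$ for all unit $y$, with $\delta$ small, then $\min_\pm\|v'\pm v\|\le C\delta$.

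Indeed, $y=v/\|v\|$ gives $|y^\top v'|=\|v\|+O(\delta)$. Polarizing with $2k-1$ copies of this $y$ gives $(y^\top v')^{2k-1}v'=\|v\|^{2k-1}v+O(\delta)$.

Since $pq\ge p_-$, we have $\epsilon\le C\eta s^3$. Put
$$
\lambda=p'/p,\qquad \omega=(\nu-\nu')/p,\qquad h_k(\lambda)=b_k(\lambda p)/p .
$$
The $h_k$ are polynomials with bounded coefficients. Moreover $h_1(\lambda)=\lambda$ and $(1-p_+)\lambda\le h_2(\lambda)\le\lambda$. By (4) and (6), whenever $K_2(x)\le C$ and $1\le k\le4$,
$$
h_k(\lambda)\sum_{j\le n}(x^\top d_j')^{2k}=h_k(1)\sum_{j\le n}(x^\top d_j)^{2k}+\mathbf 1_{\{k=1\}}\,\omega\|x\|^2+O(\epsilon).
\tag{8}
$$
Write $z_j=P_Ud_j$, $z_j'=P_Ud_j'$, and $L=P_UB$. Since $\|L\|\le\kappa s$, (8) applies to every unit $x\in U$. Summing (6) with $k=2$ over an orthonormal basis of $\mathbb R^q$ gives
$$
\omega=(n/q)(\lambda-1)+O(\epsilon).
\tag{9}
$$

**Step 1: the candidate also has a block and an anchor.** Let $U_0=U\cap z_n^\perp$, which has dimension $q-2\ge q/2$. On $U_0$, (8) with $k=1$ gives $\omega\ge-Cs^2$. Hence $\lambda\ge1-Cs^2$ by (9).

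On $U_0$, (8) with $k=2$ gives $\lambda\|P_{U_0}d_j'\|^4\le C(s^4+\epsilon)$ for every $j$. Summing the case $k=1$ over an orthonormal basis of $U_0$ then gives $\omega\le C\sqrt\lambda\,(s^2+\sqrt\epsilon)$. Together with (9), these bounds imply
$$
|\lambda-1|+|\omega|\le Cs .
$$

Let $\hat z=z_n/\|z_n\|$, $t=\|z_n\|^2\ge\kappa^{-2}$, and $t_j=(\hat z^\top d_j')^2$. Equation (8) at $\hat z$ gives
$$
\sum_jt_j=t+O(s),\qquad \sum_jt_j^2=t^2+O(s).
$$
So $\max_jt_j\ge t-O(s)$. Label a maximizer $n$, and write $D'=(B',a')$ and $L'=P_UB'$. Then $t_n=t+O(s)$ and $\sum_{j\le q}t_j=O(s)$. Combined with the case $k=1$ of (8) on $U_0$, this gives $\|L'\|^2\le Cs$.

**Step 2: the anchor determines the nuisance parameters.** Define
$$
\gamma=\epsilon+\max_{k=3,4}\ \sup_{x\in U,\ \|x\|=1}\Big|\sum_{j\le q}\big\{(x^\top d_j')^{2k}-(x^\top d_j)^{2k}\big\}\Big| .
$$
Step 1 gives $\gamma\le Cs^3$. For $k=3,4$ and unit $x\in U$, (8) becomes
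$$
h_k(\lambda)(x^\top z_n')^{2k}=h_k(1)(x^\top z_n)^{2k}+O(\gamma+s^6|\lambda-1|).
\tag{10}
$$
The map $(\lambda,t)\mapsto(h_3(\lambda)t^3,h_4(\lambda)t^4)$ has bounded first and second derivatives near $(1,t)$. Its Jacobian determinant there is
$$
\frac{t^6\bar p}{p}\big\{4(1-6\bar p)^2-3(1-4\bar p)(1-12\bar p)\big\}=(1-p)t^6\ge c .
$$
The point $(\lambda,t_n)$ lies within $O(s)$ of $(1,t)$. So (10) at $x=\hat z$ gives $|\lambda-1|\le C(\gamma+s^6|\lambda-1|)$, and hence $|\lambda-1|\le C\gamma$.

The determinant bound also shows that $|h_{k_\star}(1)|\ge c$ for some $k_\star\in\{3,4\}$. Applying (R) to (10) with this index, and using (9), gives
$$
|\lambda-1|+|\omega|+\min_\pm\|z_n'\pm z_n\|\le C\gamma .
\tag{11}
$$
The atoms have unit norm and $|u^\top a|\ge1/\kappa$, so $|u^\top a'|=|u^\top a|+O(\gamma)$. The case $k=1$ of (8) now improves the bound on $L'$ to $\|L'\|\le Cs$.

Choose the signs of the columns of $B'$ so that $w_j'=u^\top d_j'>0$, and put $w_j=u^\top d_j$. Then $w_j,w_j'\in[1/2,1]$ for $j\le q$.

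**Step 3: block coordinates.** Let $A=B^{-1}B'$, with columns $A_j$, so that $L'=LA$. Since $\sigma_1(B)=\|B^\top u\|\ge\sqrt q/2$,
$$
\|A\|\le\|B^{-1}\|\,\|L'\|+\sqrt q\,\|B^{-1}u\|\le C .
$$
Let $\Delta=\min_\Pi\max_j\|(A-\Pi)e_j\|$, where $\Pi$ ranges over signed permutation matrices. Then $\Delta\le C$. For unit $y$ and $k=3,4$, the mean value theorem gives
$$
\Big|\sum_j(y^\top A_j)^{2k}-\sum_jy_j^{2k}\Big|
\le C\Delta\sum_j\big(|y^\top A_j|^{2k-1}+|y_j|^{2k-1}\big)\le C\Delta .
\tag{12}
$$
Applying this to multiples of $L^\top x$ shows that $\gamma\le C\bar\gamma$, where $\bar\gamma=\epsilon+s^6\Delta$.

Put $\tilde a=sB^{-1}a$ and $\tilde a'=sB^{-1}a'$. Both have norm at most $\kappa$, and $\|\tilde a\|\ge\kappa^{-2}$ because $L\tilde a=sz_n$. For unit $y\in\mathbb R^q$, take $x=sB^{-\top}y$. Then $\|x\|\le\kappa$, $K_2(x)\le C$, and, for $j\le q$,
$$
x^\top d_j=sy_j,\qquad x^\top d_j'=s\,y^\top A_j,\qquad x^\top a=y^\top\tilde a,\qquad x^\top a'=y^\top\tilde a' .
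$$
Equation (8) with $k=k_\star$, together with (11), (12), and (R), gives $\min_\pm\|\tilde a'\pm\tilde a\|\le C\bar\gamma$. The cases $k=1,2$ then give
$$
\|AA^\top-I\|\le\frac{C\bar\gamma}{s^2},\qquad
\sup_{\|y\|=1}\Big|\sum_j(y^\top A_j)^4-\sum_jy_j^4\Big|\le\frac{C\bar\gamma}{s^4}.
\tag{13}
$$

**Step 4: the quartic regime.** Suppose $pqs^2>1$, so that $\eta=\epsilon/s^4$. Both bounds in (13) are at most $C(\eta+s^2\Delta)$, which is small. Lemma B.3 with $k=4$ gives $\Delta\le C(\eta+s^2\Delta)$. Hence $\Delta\le C\eta$.

**Step 5: the cubic regime.** Suppose $pqs^2\le1$, so that $\eta=\epsilon\sqrt{pq}/s^3$. Polarize (6) for the fourth cumulant, in the Euclidean norm $K_2^{1/2}$, at $(u,x,x,x)$. Since $K_2(u)\le Cpq$,
$$
h_2(\lambda)\Big\{s^3\sum_{j\le q}w_j'(y^\top A_j)^3+(u^\top a')(y^\top\tilde a')^3\Big\}
=h_2(1)\Big\{s^3\sum_{j\le q}w_jy_j^3+(u^\top a)(y^\top\tilde a)^3\Big\}+O(\eta s^3).
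$$
By Steps 2 and 3, the anchor term on the left is $\pm(u^\top a)(y^\top\tilde a)^3+O(\bar\gamma)$, with a sign that does not depend on $y$. All other terms are $O(s^3)$, so taking $y=\tilde a/\|\tilde a\|$ excludes the minus sign. Therefore
$$
\sup_{\|y\|=1}\Big|\sum_jw_j'(y^\top A_j)^3-\sum_jw_jy_j^3\Big|\le C(\eta+s^3\Delta).
$$
This bound, the first bound in (13), and Lemma B.3 with $k=3$ give $\Delta\le C(\eta+s^3\Delta)$. Hence $\Delta\le C\eta$. In this case the signs supplied by the lemma are all positive.

**Conclusion.** After reordering, $z_j'=LA_j=\pm z_j+O(s\eta)$ for $j\le q$. For the anchor, (11) gives error $C\bar\gamma\le Cs^3\eta$. In the cubic regime the signs are positive, and $w_j'=(1-\|z_j'\|^2)^{1/2}$ gives $d_j'=d_j+O(s\eta)$. ∎

### A.3 Proof of Theorem 2

**Coverage.** By Lemma B.1, the true training parameter belongs to $\widehat{\mathcal K}$ with probability at least $1-\alpha_D$. Given such a training sample, $\mathcal H$ is a fixed family of at most $(4n)^{2r}$ nonzero subspaces, each of dimension at most $2r$. A union bound gives the second condition in (5) with conditional probability at least $1-\alpha_T$.

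**Retained means are close.** Work on $\mathcal E$. Since $I_D\le2N/q$, the condition $I_D\ge C$ ensures that $m\ge1$ and $\tau_N\le1/3$. Every retained candidate then satisfies $K_2'\le2K_2$. It therefore satisfies (6) with
$$
\epsilon=17\tau_N/p\le Cp^{-1}\sqrt{q/N},\qquad\text{so that}\qquad\eta\le CI_D^{-1/2}.
$$

Order the candidate's columns as in Theorem 1(ii), without changing their signs. Write $d_j=w_ju+z_j$ and $d_j'=w_j'u+z_j'$ with $z_j,z_j'\in U$. All $|w_j|$ are bounded below, so $d_j'$ lies within $\delta=CsI_D^{-1/2}$ of one of the four points $\pm w_ju\pm z_j$.

Thus $4n$ balls of radius $\delta$ cover $\mathcal A$. Every point of $\mathcal A$ then lies within $2\delta$ of a selected point. Otherwise the selection rule would produce $4n+1$ points at mutual distances greater than $2\delta$.

It follows that $\mu-\mu'$ lies within $4r\beta_+\delta$ of some $H\in\mathcal H$. By (5),
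$$
\|\mu-\mu'\|\le2\tau_T+4r\beta_+\delta .
$$
Since $\tau_T\le CsI_S^{-1/2}$, large enough thresholds make both $\|\mu-\mu'\|$ and $\delta$ at most $\varepsilon s$, for any prescribed constant $\varepsilon>0$.

**Two preliminary facts.** The norm $\|P_U\mu'\|$ is at least $\beta_-/\kappa-O(s)$ if $n\in S'$, and is $O(s)$ otherwise. The same holds for $\mu$ and $S$. Hence $n\in S'$ if and only if $n\in S$.

For distinct $i,j\in S'$, we have $0\le d_i'^\top d_j'=w_i'w_j'+O(s)$ and $|w_i'w_j'|\ge c$. Hence the $w_j'$, $j\in S'$, share one sign.

**An active anchor.** Let $S=\{n\}$. Comparing transverse components gives $\beta_n'=\beta_n+O(s)$. Comparing axial components then gives $\sum_{j\in S'\setminus\{n\}}\beta_j'|w_j'|=O(s)$. So $S'=\{n\}$ and $a'=a+O(s)$. The four points $\pm w_nu\pm z_n$ are at least $2/\kappa$ apart, so $\|a'-a\|\le\delta$.

**Active children.** Let $S$ be a set of children. Then so is $S'$, and $w_j'>0$ on $S'$ because $u^\top\mu\ge\beta_-/2$. Choose signs $\varsigma_j$ with $z_j'=\varsigma_jz_j+O(\delta)$, and define $y\in\mathbb R^q$ by
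$$
y_j=\beta_j\mathbf 1\{j\in S\}-\varsigma_j\beta_j'\mathbf 1\{j\in S'\}.
$$
This vector has at most $2r$ nonzero entries, and $\|Ly\|\le C\varepsilon s$.

If $q\ge16r$, note that $\ker L$ is spanned by the unit vector $B^\top u/\sigma_1(B)$, whose entries are at most $2/\sqrt q$. At most half of $\|y\|^2$ therefore lies in $\ker L$, and $\|Ly\|\ge s\|y\|/(\sqrt2\kappa)$.

If $q<16r$, then $pqs^2\le1$ for small $s_0$. The last assertion of Theorem 1(ii) gives $d_j'=d_j+O(\delta)$ on $S'$. Taking $\varsigma_j=1$ there, we get $s\|y\|/\kappa\le\|By\|\le C\varepsilon s$.

In both cases $\|y\|\le C\varepsilon<\beta_-$. This forces $S'=S$ and $\varsigma_j=1$ on $S$. Hence $\|d_j'-d_j\|\le C\delta$ for $j\in S$.

Every retained target is thus within $C\delta$ of $\vartheta$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Suppose $I_S,I_D\ge C$. Report $\widehat{\mathfrak C}$ if its diameter is at most the bound in Theorem 2, evaluated at $(p,s)$. Otherwise report a fixed singleton. Since $I_D$ increases with the activation probability, the replacement never occurs on $\mathcal E$. The procedure is honest and always has diameter at most $C\rho$.

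Suppose only that $I_G\ge C$. On $\mathfrak P(p,s)$, the quantity $e_\star^\top\mu$ is $O(s)$ for active children and at least $\beta_-/2$ for an active anchor. Comparing $e_\star^\top\bar Z$ with $\beta_-/3$ identifies the case with probability at least $1-\alpha$. Report the closure of the set of targets that the class allows in that case. Its diameter is $O(s)$, which is $O(\rho)$ when $I_D\le C$.

In all remaining cases, report every target. The diameter is at most one.

**A reduction for the test gates.** From now on use the core (3), activation probability $p$, a fixed $\nu$, and coefficients $\beta_-$.

Let $Q_0,Q_1$ be mixtures of the data laws over two finite parameter families. Suppose that every target of the first family is at distance at least $d$ from every target of the second. An honest set meets the targets of family $i$ with $Q_i$-probability at least $1-\alpha$. Hence
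$$
\mathcal R\ge d\,\{1-2\alpha-\operatorname{TV}(Q_0,Q_1)\}.
\tag{14}
$$

**Parent gate.** Take $R=I$, and compare $S=\{1,\dots,r\}$ with $S=\{n\}$. The targets are at distance at least $c$, and the Kullback–Leibler divergence is at most $CI_G$. Pinsker's inequality and (14) give $\mathcal R\ge c$ when $I_G\le c$.

**Support gate.** Keep $R=I$, and split $\{r,\dots,q\}$ into sets $J_0,J_1$ of size at least $cq$. Let $Q_i$ be the uniform mixture over the supports $\{1,\dots,r-1,j\}$, $j\in J_i$. Distinct targets are at distance at least $cs$.

Let $Q_\star$ have the same training law and test mean $\beta_-(\sum_{j<r}d_j+\sqrt{1-s^2}\,u_0)$. For $b=\beta_-^2I_S\le1$, the inequalities $v_j^\top v_l<0$ for $j\ne l$ give
$$
\chi^2(Q_i\|Q_\star)=\frac1{|J_i|^2}\sum_{j,l\in J_i}q^{\,b\,v_j^\top v_l}-1\le\frac{q^b-1}{|J_i|}\le Cb .
$$
So (14) gives $\mathcal R\ge cs$ when $I_S\le c$.

**Dictionary gate.** Take $S=\{1,\dots,r\}$, $v_S=\sum_{j\in S}v_j$, and $f=(v_1-v_2)/\|v_1-v_2\|$. Then $v_S\ne0$ and $f\perp v_S$. For $\theta$ in the space $\{u_0,v_S,f\}^\perp$, of dimension $k=q-3$, put
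$$
R_\theta=\exp(\theta f^\top-f\theta^\top).
$$
This rotation fixes $u_0$ and $v_S$, so the test law does not depend on $\theta$.

If $\|\theta\|,\|\theta'\|\le1/4$, the point $R_{\theta'}v_l$ nearest to $R_\theta v_j$ has $l=j$. Also $R_\theta f=\cos\|\theta\|\,f+\sin\|\theta\|\,\theta/\|\theta\|$. Using $j=1,2$, we obtain
$$
d_H(\vartheta_\theta,\vartheta_{\theta'})\ge cs\|R_\theta f-R_{\theta'}f\|\ge c_1s\|\theta-\theta'\| .
\tag{15}
$$

Give $\theta$ the prior $\pi=\mathcal N(0,h^2I_k/k)$, where $h=h_0\min(1,I_D^{-1/2})$. The Gaussian log-Sobolev inequality (Gross, 1975) states that a smooth positive density $\varphi$ with respect to $\pi$ satisfies
$$
\int\varphi\log\varphi\,d\pi\le\frac{h^2}{2k}\int\|\nabla\log\varphi\|^2\varphi\,d\pi .
$$
Apply it to the posterior density and average over the data. The left side becomes the mutual information $\mathrm{MI}$ between $\theta$ and the data. The integral on the right becomes the prior mean of the trace of the Fisher information matrix.

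By Duhamel's formula, each matrix $R_\theta^{-1}\partial_{\theta_i}R_\theta$ is skew, annihilates $u_0$, and has Frobenius norm at most $\sqrt2$. Theorem 1(i) therefore gives
$$
\mathrm{MI}\le Ch^2N\Big(\frac{ps^6}q+p^2s^8\Big)=Ch^2qI_D\le Ch_0^2q .
$$
Since $k\ge q/4$, we can choose the constant $h_0$ so that $\mathrm{MI}\le k$ and $\pi(\|\theta\|>1/4)\le16h_0^2\le1/8$.

Let $\widehat C$ be honest, put $\delta_0=e^{-17}$, and consider
$$
E=\big\{\|\theta\|\le1/4,\ \ \vartheta_\theta\in\widehat C,\ \ \operatorname{diam}\widehat C\le c_1\delta_0sh\big\}.
$$
For fixed data, (15) confines the values of $\theta$ in $E$ to a ball of radius $\delta_0h$. Centered balls have the largest prior mass. So under the product of the marginal laws of $\theta$ and the data, $E$ has probability at most
$$
\mathbb P(\chi_k^2\le\delta_0^2k)\le(\sqrt e\,\delta_0)^k\le e^{-16k}.
$$
Data processing for the indicator of $E$ gives $\mathbb P(E)\le(\mathrm{MI}+\log2)/(16k)\le1/8$. By honesty,
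$$
\mathbb P\big(\operatorname{diam}\widehat C>c_1\delta_0sh\big)\ge1-\alpha-\tfrac18-\tfrac18\ge\tfrac14 .
$$
Hence $\mathcal R\ge c\rho$ for every $T$. Combining the three lower bounds completes the proof. ∎

## Appendix B. Technical details

### B.1 Uniform cumulant bands

**Lemma B.1.** *For suitable constants $C_1,C_2$, the true training parameter belongs to $\widehat{\mathcal K}$ with probability at least $1-\alpha_D$, uniformly over $\mathfrak P_{\rm all}$.*

*Proof.* Assume $m\ge1$. The $j$th cumulant of $\sum_{l\le k}e^{2\pi\mathrm il/k}x^\top Y_l$ is $K_j(x)\sum_le^{2\pi\mathrm ijl/k}$. It vanishes for $1\le j<k$ and equals $kK_k(x)$ for $j=k$. Hence $\mathbb E\psi_k(x)=K_k(x)$.

Given the activation indicators $I_j$, the variable $x^\top Y$ is centered Gaussian with variance $\nu\|x\|^2+\sum_jI_jt_j$, where $t_j=(d_j^\top x)^2\le\|x\|^2$. Expanding the power, and separating new from repeated indices, gives
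$$
\mathbb E\Big(\sum_jI_jt_j\Big)^k\le\Big(p\sum_jt_j+k\|x\|^2\Big)^k .
$$
Since $\nu\ge\nu_-$, it follows that $\mathbb E\psi_k(x)^2\le CK_2(x)^k$.

Call a block *bad* for $(x,k)$ if its average $\bar\psi_k(x)$ satisfies
$$
(\bar\psi_k(x)-K_k(x))^2-\tau_N^2K_2(x)^k>0 .
$$
For large $C_2$, Chebyshev's inequality bounds the probability of this by $1/4$. The left side is a polynomial in $x$ of degree at most 16, so it suffices to consider rational $x$. We use two standard results.

- A family of $M\ge q$ polynomials of degree at most $d$ in $q$ variables has at most $(8edM/q)^q$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).
- For a class of events with shatter coefficient $\mathsf S(M)$, the probability that some empirical frequency from $M$ i.i.d. draws deviates from its mean by more than $\varepsilon$ is at most $8\mathsf S(M)e^{-M\varepsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).

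Take $\varepsilon=1/4$. The probability that most blocks are bad for some $(x,k)$ is then at most $32(128eM/q)^qe^{-M/512}$. This is at most $\alpha_D$ for large $C_1$. Outside this event, every median lies in its band. ∎

### B.2 Axial shifts are hard to detect

**Lemma B.2.** *In the notation of A.1, if $q\ge50$ and $pq\ge p_-$, then for every real $\ell$,*
$$
\int\frac{(g^\ell-g)^2}{g}\le\frac C{pq}\,e^{\ell^2/6}.
$$

*Proof.* Given the active set $J\subset\{4,\dots,q\}$, the vector with density $g$ is centered Gaussian. Write $\phi_J$ for its conditional density and $\Sigma_J$ for its covariance. If $|J|=k$, the variance of the last coordinate given the others is
$$
V_k=V_0+k/(1+t^2)\ge k/2 .
$$
So the last diagonal entry of $\Sigma_J^{-1}$ is $1/V_k$, and $\det\Sigma_J=(1+t^2)^kV_k$.

Write $g=\sum_k\pi_kg_k$, where $\pi_k$ is the Binomial$(q-3,p)$ mass function and $g_k$ averages $\phi_J$ over $|J|=k$. We have
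$$
\sum_k\frac{\pi_k}{k+1}\le\frac1{(q-2)p}.
\tag{16}
$$

*Large active sets.* Let $g_+=\sum_{k\ge12}\pi_kg_k$. For $k\ge12$, convexity gives $e^{\ell^2/V_k}-1\le(12/k)e^{\ell^2/6}$. By Cauchy–Schwarz and (16),
$$
\int\frac{(g_+^\ell-g_+)^2}{g}\le\sum_{k\ge12}\pi_k\big(e^{\ell^2/V_k}-1\big)\le\frac C{pq}e^{\ell^2/6}.
$$

*Small active sets.* Let $k<12$. Draw $J\subset J'$ uniformly with $|J|=k$ and $|J'|=k+12$, so that $\Sigma_J\preceq\Sigma_{J'}$. Let $h$ be the vector that shifts the last coordinate by $\ell$. Gaussian integration gives
$$
\int\frac{(\phi_J^\ell)^2}{\phi_{J'}}
=\frac{\det\Sigma_{J'}\;\exp\{h^\top(2\Sigma_{J'}-\Sigma_J)^{-1}h\}}{\sqrt{\det\Sigma_J\,\det(2\Sigma_{J'}-\Sigma_J)}}
\le\sqrt{\frac{\det\Sigma_{J'}}{\det\Sigma_J}}\;e^{\ell^2/V_{k+12}}\le Ce^{\ell^2/6}.
$$
By joint convexity of $(x,y)\mapsto x^2/y$, the same bound holds for $\int(g_k^\ell)^2/g_{k+12}$. Moreover,
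$$
\frac{\pi_k}{\pi_{k+12}}\le\prod_{i=k}^{k+11}\frac{i+1}{(q-3-i)p}\le C,
$$
and $\pi_k\le C/(pq)$ by (16). Since $g\ge\pi_{k+12}g_{k+12}$,
$$
\int\frac{(\pi_kg_k^\ell)^2}{g}\le\frac C{pq}e^{\ell^2/6}.
$$
Apply this at $\ell$ and at $0$ for each $k<12$. The triangle inequality in $L^2(1/g)$ completes the proof. ∎

### B.3 Perturbation of an orthogonal tensor

The next statement is of a standard type (Anandkumar et al., 2014). We prove the dimension-free form that we use.

**Lemma B.3.** *Let $k\in\{3,4\}$, $w_j,w_j'\in[1/2,1]$, and $A\in\mathbb R^{q\times q}$. Suppose that*
$$
\|AA^\top-I\|\le\theta,\qquad
\sup_{\|y\|=1}\Big|\sum_jw_j'(y^\top A_j)^k-\sum_jw_jy_j^k\Big|\le\theta,
$$
*where $\theta$ is below a small absolute constant. After reordering the columns, $\|A_j-\varsigma_je_j\|\le C\theta$ for all $j$ and some signs $\varsigma_j$. If $k=3$, all signs are positive.*

*Proof.* Write $A=PQ$ with $Q$ orthogonal and $\|P-I\|\le\theta$. The form $\sum_jw_j'(y^\top Q_j)^k$ has gradient of norm at most $k\|y\|^{k-1}$. Replacing $A$ by $Q$ therefore costs $O(\theta)$ in both the hypothesis and the conclusion.

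Fix $i$. Polarizing with $k-2$ copies of $e_i$ gives
$$
\Big\|\sum_jw_j'Q_{ij}^{k-2}Q_jQ_j^\top-w_ie_ie_i^\top\Big\|\le C\theta .
$$
The first matrix has eigenvalues $w_j'Q_{ij}^{k-2}$, so one of these has modulus at least $1/4$. Apply the difference to the corresponding eigenvector $Q_j$ and divide by that eigenvalue:
$$
\big\|Q_j-(w_i/w_j')\,Q_{ij}^{3-k}e_i\big\|\le C\theta .
$$
Since $Q_j$ is a unit vector, it lies within $C\theta$ of $\pm e_i$, with the positive sign when $k=3$. Distinct indices $i$ select distinct columns. ∎
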